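# Simplicity and Likelihood: What a Fixed Complexity Penalty Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilboa and Schmeidler axiomatized the ranking of theories by log-likelihood minus a complexity that does not depend on the database. We ask what statistical performance is lost by committing to such a ranking. For i.i.d. observations, we show that in two basic problems only constants are lost, at every true theory and every sample size.

In a family of finite dimension $D$, partitioned into models in any way, a fixed complexity function meets a prescribed error schedule with at most $O(D)$ times as many observations as any given selection method. In a family of any dimension in which Kullback–Leibler divergence is at most a constant times squared Hellinger distance, a fixed complexity function matches any nonincreasing bound on the Hellinger risk of any given estimator. The match is up to constant factors in risk and sample size, and an additive term of order $1/N$.

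Neither result holds if complexities must be description lengths, and the first fails for Bayesian model selection with a fixed prior. In these cases at least an iterated logarithm is lost, already in coin tossing.

## 1 Introduction

A rule for choosing among theories may be judged in two ways. We may ask whether its choices across databases are consistent with one another. We may also ask how quickly it finds the truth. The first question is typical of decision theory and the second of statistics, and the two need not recommend the same rules.

Gilboa and Schmeidler (2010) addressed the first. They showed that order, re-grouping and Archimedean axioms, together with two richness conditions, force a reasoner to rank theories by a sum of scores, one for each observation, plus a constant for each theory. When the scores are log-probabilities, the criterion is

$$\sum_{i=1}^{N}\log p_a(x_i)-c(a), \tag{1}$$

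where $c(a)$ is read as the complexity of theory $a$. Every ranking of this form satisfies their three axioms.

What matters in (1) is that $c$ is chosen once, and cannot vary with the size of the database. Akaike's (1974) criterion has this property. Much of statistics does not: Schwarz's (1978) penalty grows with the sample, sieves expand, and bandwidths shrink. If such tuning were indispensable, that would be a strong argument against the axioms. Gilboa and Schmeidler leave open whether the axioms should make us prefer (1) to its rivals. They also leave open how $c$ should be chosen.

We compare (1) with *all* of its rivals. Let an arbitrary method of inference be given as a benchmark. It may ignore likelihood, violate the axioms, and be redesigned for each sample size. We construct from it a single function $c$ such that (1) does as well as the benchmark, up to constants. The comparison is made separately at each true theory. Thus, if the benchmark learns some theories much faster than others, so does (1).

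There are three results.

- **Model selection (Theorem 1).** The family of theories is assumed to be of finite dimension $D$, as is any family of positive distributions on $D$ types of observations. The models are arbitrary disjoint subsets of it. Suppose that, at theory $a$, the benchmark keeps to a prescribed schedule of error probabilities from sample size $n$ on. Then (1) achieves the error scheduled for $n$ from sample size $O(Dn)$ on.
- **Estimation (Theorem 2).** No dimension, entropy or compactness condition is imposed. We assume only that Kullback–Leibler divergence is at most a constant times squared Hellinger distance. Suppose that the benchmark's risk at $a$ is at most $R$ from sample size $n$ on. Then the risk of (1) at $a$ is $O(R+1/N)$ for every $N$ beyond a constant multiple of $n$.
- **Priors and codes (Theorem 3).** Both results become false if $c$ is required to be a multiple of a code length. The first is also false for a Bayesian who selects the more probable model.

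Up to constants, Theorems 1 and 2 are complete class theorems in the spirit of Wald (1950), with one rule serving all sample sizes. Theorem 3 shows that Bayesian and minimum description length rules are too few for this purpose, although they resemble (1) closely.

The closest earlier work is that of Barron and Cover (1991). They bound the risk of (1) when $c$ is a multiple of a code length, and their bound is of order $(\log N)/N$ in parametric families. Barron, Birgé and Massart (1999) and Birgé (2006) avoid such logarithms for prescribed lists of models. They use entropy conditions, or tests between the points of nets that depend on the sample size. Ryabko (2016) compares Bayesian mixtures with an arbitrary predictor, in terms of limiting average loss. We know of no earlier result in which one penalty matches an arbitrary procedure at every theory and every sample size with only constant losses.

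Section 2 states the results, and Section 3 discusses them. The proofs are collected in an appendix.

## 2 Model and Results

Let $\mathbb X$ be a measurable space of *observations*, with a $\sigma$-finite measure $\mu$. A *theory* $a$ is a distribution with a strictly positive density $p_a$. Let $\mathbb A$ be a nonempty set of theories. Under $P_a$ the observations are i.i.d. with density $p_a$, and $E_a$ is the corresponding expectation. Write

$$L_N(a)=\sum_{i=1}^N\log p_a(x_i),\qquad h(a,b)^2=\int(\sqrt{p_a}-\sqrt{p_b})^2d\mu,\qquad \mathrm{KL}(a,b)=\int p_a\log\frac{p_a}{p_b}\,d\mu .$$

For $S\subset\mathbb A$, $h(a,S)$ is the distance from $a$ to $S$, with $h(a,\varnothing)=\infty$.

A *complexity function* is a function $c:\mathbb A_*\to\mathbb R$, where $\mathbb A_*\subset\mathbb A$ is the set of theories that the reasoner entertains. Neither $c$ nor $\mathbb A_*$ depends on the data or on $N$. The *score* of $b\in\mathbb A_*$ is $L_N(b)-c(b)$. Since a maximum need not exist, the *rule* $c$ may select any theory $\hat a_N$ whose score is within 1 of the supremum. Our upper bounds hold for every such selection.

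Each of the two main theorems uses one condition on $\mathbb A$.

**C1 Finite Dimension:** There is $D\ge1$ such that, for all $a\in\mathbb A$, $N\ge1$ and $u\ge0$, with $P_a$-probability at least $1-e^{-u}$,

$$L_N(b)-L_N(a)\le 4(D+u)-\tfrac N2h(a,b)^2\qquad\text{for all }b\in\mathbb A .$$

C1 limits what can be gained by overfitting. If $\mathbb X$ is finite, it holds for every $\mathbb A$, with $D=|\mathbb X|$. It also holds, with $D=d$, for any set of Gaussian distributions on $\mathbb R^d$ with identity covariance.

**C2 Comparable Divergences:** There is $B\ge1$ such that $\mathrm{KL}(a,b)\le Bh(a,b)^2$ for all $a,b\in\mathbb A$.

C2 holds whenever likelihood ratios are uniformly bounded, as they are in the set of *all* densities on $[0,1]$ with values in $[1/2,2]$. It also holds in regression with a fixed design distribution, standard Gaussian noise, and regression functions bounded by 1. These examples are verified in sub-section 4.1.

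We begin with model selection. Let $\mathbb A$ be partitioned into *models*, of any number and shape, and let $M(a)$ be the model containing $a$. A *selection method* is a sequence $T=(T_n)$, where $T_n$ maps $n$ observations to a model. An *error schedule* is a nonincreasing sequence $(\delta_n)$ with $3^{-n}\le\delta_n\le1/3$. The *learning time* of $a$ is

$$t(a)=\min\{n:\ P_a(T_m\ne M(a))\le\delta_m\text{ for all }m\ge n\},$$

with $\min\varnothing=\infty$. Here and below, methods are measurable in the sense needed to define their errors.

**Theorem 1** *Assume C1. Let there be given a partition of $\mathbb A$, an error schedule, and a selection method with learning times $t$. Then there is a complexity function on $\mathbb A_*=\{a:t(a)<\infty\}$ such that, for every $a\in\mathbb A_*$, every $n\ge t(a)$, and every $N\ge10^6Dn$,*

$$P_a\big(\hat a_N\in M(a)\big)\ge1-\delta_n .$$

Next, an *estimator* is a sequence $T=(T_n)$, where $T_n$ maps $n$ observations to a density. Its risk from $n$ on is

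$$R_n(a)=\sup_{m\ge n}E_a\,h(T_m,a)^2 .$$

**Theorem 2** *There is an absolute constant $K$ with the following property. Assume C2, and let an estimator with risks $R_n(a)$ be given. Then there is a complexity function on a countable set $\mathbb A_*\subset\mathbb A$ such that, for every $a\in\mathbb A$, every $n\ge1$, and every $N\ge KBn$,*

$$E_a\,h(\hat a_N,a)^2\le K\Big(B\,R_n(a)+\frac{B^2}{N}\Big).$$

The true theory in Theorem 2 need not belong to $\mathbb A_*$.

Finally, call $c$ a *description length* if $\mathbb A_*$ is countable and $\sum_b e^{-\lambda c(b)}<\infty$ for some $\lambda>0$. By Kraft's inequality, this covers every positive multiple of the length function of a prefix code, including prefix Kolmogorov complexity. A *Bayesian method* selects a model of maximal posterior probability under a fixed prior probability measure.

**Theorem 3** *Let the theories be coins with probability of heads $a\in[1/4,3/4]$. This family satisfies C1 and C2.*

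*(i) Let the models be "fair", namely $\{1/2\}$, and "biased", and let $\delta_n=1/3$. Some method has $t(1/2)=1$ and $t(1/2\pm\varepsilon)\le\lceil4/\varepsilon^2\rceil$ for all $0<\varepsilon\le1/4$. But every Bayesian method and every description length rule with $t(1/2)<\infty$ has*

$$\limsup_{\varepsilon\to0}\frac{\varepsilon^2\,t(1/2+\varepsilon)}{\log\log(1/\varepsilon)}>0 .$$

*(ii) Some estimator has $R_n(a)\le1/(2n)$ for all $a$ and $n$. But every description length rule has*

$$\limsup_{N\to\infty}\frac{N}{\log\log N}\,\sup_aE_a\,h(\hat a_N,a)^2>0 .$$

## 3 Discussion

### 3.1 The Scope of the Results

The complexity function depends on the benchmark, and Theorems 1 and 2 construct different functions. We do not claim that one notion of simplicity is best for all purposes. The claim is that, under C1 or C2, a reasoner who prefers some other method can obtain comparable guarantees without violating the axioms.

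Several limitations should be noted. The constants are large, and we do not know the best dependence on $D$ or $B$. In Theorem 1 the error schedule is common to all theories, though the learning times are not. The constructions are not designed for efficient computation. Finally, the bounds hold at each fixed sample size. Stopping times chosen by an adversary pose a different problem (see Kirichenko and Grünwald, 2020).

### 3.2 Tuning to the Sample Size

Consider Schwarz's criterion in the coin problem. By the Chernoff bound, it rejects a fair coin with probability at most $2/\sqrt n$. At each biased coin its error decays exponentially. With $\delta_n=\min(1/3,2/\sqrt n)$, all learning times are therefore finite. Theorem 1 yields a rule of the form (1) that errs at the fair coin with probability $O(N^{-1/2})$. It learns each biased coin within a constant multiple of the time that Schwarz's criterion needs.

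More generally, assume C1 and suppose that some method is consistent at every theory. Apply it to $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$, and take a plurality vote. By Hoeffding's inequality, the vote has finite learning times for $\delta_n=\min(1/3,n^{-2})$. Theorem 1 and the Borel–Cantelli lemma then give a fixed complexity function that almost surely selects the true model for all large $N$. Dembo and Peres (1994) studied which hypotheses can be told apart in the limit. Under C1, restricting attention to (1) does not reduce that class.

In estimation, suppose that some estimator adapts to a collection of smoothness classes within $\mathbb A$. Suppose also that its rates are no faster than $1/n$, and change by a bounded factor when $n$ is doubled. Under C2, Theorem 2 provides one penalty with all of the same rates. No separate analysis of the classes is needed.

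### 3.3 Complexity and Prior Probability

Gilboa and Schmeidler point out that $e^{-c}$ need not be a prior, and that it may make no sense to add its values across theories. Theorem 3 shows that this freedom is needed for efficient learning. A prior has a finite mass to divide among biases of size $1/4,1/8,1/16,\dots$. Most of these sizes receive little of it, and are detected late. A complexity function can treat them all alike.

The mechanism behind Theorem 3 is familiar. It is related to Lindley's (1957) paradox, to the iterated logarithm in sequential testing (Farrell, 1964), and to Yang's (2005) conflict between consistency and minimax risk. Its role here is to separate the classes of rules.

Theorem 3(ii) concerns the selection of a single theory, and says nothing against Bayesian averaging. Gao and Zhou (2016) construct a fixed prior with exact adaptive rates over Sobolev balls. Hoffmann, Rousseau and Schmidt-Hieber (2015) treat other losses, with priors that depend on the sample size.

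### 3.4 Where Complexity Comes From

The proof of Theorem 1 gives a formula for $c$. At each sample size, every model claims the neighborhood of those of its theories that the benchmark has already learned. The complexity of a theory is a weighted count of the claims on it that are later withdrawn. Thus a theory is complex to the extent that, if it were true, the benchmark would be misled on the way to it. Neither a language nor the digits of a parameter enter the definition.

The link between simplicity and retractions is due to Kelly (2007), who shows that preferring simple theories minimizes retractions. (Gilboa and Samuelson, 2012, give another argument for a fixed a-priori order of theories.) Here retractions supply the numerical penalty to be subtracted from the log-likelihood.

The formula also explains how a fixed penalty can imitate a growing one. A theory very close to a simpler model is released from that model's claim very late. When $\delta_n\to0$, late withdrawals carry large weights. Penalties that increase near a simpler model have been proposed for particular problems by Johnson and Rossell (2010) and Song and Liang (2015).

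## 4 Appendix: Proofs and Related Analysis

### 4.1 Basic facts

Given a true theory $a$ and a sample size $N$, put $U(b)=\exp\{(L_N(b)-L_N(a))/2\}$. By independence,

$$E_aU(b)=\big(1-h(a,b)^2/2\big)^N\le e^{-Nh(a,b)^2/2}. \tag{2}$$

By the Cauchy–Schwarz inequality,

$$E_a|U(b)-U(b')|\le\Big(2-2\big(1-h(b,b')^2/2\big)^N\Big)^{1/2}\le\sqrt N\,h(b,b'). \tag{3}$$

We also use the standard inequalities $h^2\le2$ and $h^2\le\mathrm{KL}$, and two published results.

*Fano's inequality* (see Cover and Thomas, 2006). Let $Q_1,\dots,Q_k$ be distributions whose pairwise divergences are at most $\gamma$. If there are disjoint events $E_i$ with $Q_i(E_i)\ge1/2$, then $k\le4e^{2\gamma}$.

*Agrawal's (2020) bound.* If $\hat p$ is the empirical distribution of $N$ draws from a distribution $a$ on $k$ points, then $E\exp\{sN\,\mathrm{KL}(\hat p,a)\}\le(1-s)^{-(k-1)}$ for $0\le s<1$.

We now verify the examples of Section 2. For finite $\mathbb X$,

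$$L_N(b)-L_N(a)=N\,\mathrm{KL}(\hat p,a)-N\,\mathrm{KL}(\hat p,b),\qquad \tfrac12h(a,b)^2\le\mathrm{KL}(\hat p,a)+\mathrm{KL}(\hat p,b).$$

Hence $L_N(b)-L_N(a)+\frac N2h(a,b)^2\le2N\,\mathrm{KL}(\hat p,a)$. Agrawal's bound with $s=1/2$ and Markov's inequality give C1.

For Gaussians with means $a$ and $b$, we have $h(a,b)^2\le|a-b|^2/4$. The same expression is then at most $N|\bar x-a|^2$. This is a $\chi^2_d$ variable, and $Ee^{\chi_d^2/4}=2^{d/2}$ gives C1.

If $p_a/p_b\le V$, then $\mathrm{KL}(a,b)\le\int(p_a-p_b)^2/p_b\le(1+\sqrt V)^2h(a,b)^2$, which is C2. For regression functions $f,g$ bounded by 1, we have $\mathrm{KL}=E(f-g)^2/2$ and $h^2=2E(1-e^{-(f-g)^2/8})\ge E(f-g)^2/8$. So C2 holds with $B=4$.

### 4.2 Proof of Theorem 1

We first show that theories which have been learned, and which lie in different models, are far apart. We then define $c$ by counting withdrawn claims. Nearby theories have almost the same early withdrawals, but a theory outside the true model must have an additional late one.

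For $i\ge0$, put

$$u_i=\log(1/\delta_{2^i}),\qquad \rho_i=\Big(\frac{u_i}{20\cdot2^i}\Big)^{1/2},\qquad S_i=\{a:t(a)\le2^i\}.$$

The numbers $u_i$ are nondecreasing and exceed 1. The sets $S_i$ increase to $\mathbb A_*$.

**Lemma 1:** If $a,b\in S_i$ and $M(a)\ne M(b)$, then $h(a,b)\ge\rho_i$.

**Proof:** Let $n=2^i$ and $\delta=\delta_n$. The event $\{T_n=M(a)\}$ has probability $\alpha\ge1-\delta$ under $a$, and probability $\alpha'\le\delta$ under $b$. Applying Cauchy–Schwarz on this event and on its complement,

$$\big(1-h(a,b)^2/2\big)^n\le\sqrt{\alpha\alpha'}+\sqrt{(1-\alpha)(1-\alpha')}\le2\sqrt{\delta(1-\delta)}\le\delta^{1/20}.$$

The second inequality holds because the middle expression decreases as $\alpha$ and $\alpha'$ move apart. The third holds because $4\delta^{9/10}(1-\delta)$ increases on $(0,1/3]$ and is below 1 at $1/3$.

Since $u_i\le n\log3$, we obtain $h(a,b)^2\ge2(1-e^{-u_i/(20n)})\ge u_i/(20n)$. $\square$

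Define the claim of model $M$ on theory $b$ at stage $i$, and the total withdrawal at that stage, by

$$f_i(b,M)=\Big(1-\frac{2\,h(b,S_i\cap M)}{\rho_i}\Big)_+,\qquad r_i(b)=\sum_M\big(f_i(b,M)-f_{i+1}(b,M)\big)_+ .$$

By Lemma 1, at most one model has a positive claim on $b$ at any stage. It follows that

$$\sum_M|f_i(a,M)-f_i(b,M)|\le4h(a,b)/\rho_i. \tag{4}$$

It also follows that, for $a\in S_j$ and $i\ge j$, $f_i(a,\cdot)$ is the indicator of $M(a)$, so that $r_i(a)=0$. Hence

$$c(b)=18D\sum_{i\ge0}u_i\,r_i(b)$$

is finite and nonnegative on $\mathbb A_*$.

**Lemma 2:** If $a\in S_j$, $b\in\mathbb A_*$ and $M(b)\ne M(a)$, then

$$c(b)-c(a)\ge9Du_j-162000\,D\,2^jh(a,b)^2 .$$

**Proof:** Write $h=h(a,b)$ and $s_i=u_i/\rho_i=(20\cdot2^iu_i)^{1/2}$. Then $s_{i+1}\ge\sqrt2\,s_i$. By (4) and $u_i\le u_{i+1}$,

$$\sum_{i<j}u_i|r_i(a)-r_i(b)|\le4h\sum_{i<j}(s_i+s_{i+1})\le8h\sum_{i\le j}s_i\le28hs_j .$$

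Since $b\in\mathbb A_*$, we have $f_i(b,M(a))=0$ for all large $i$. Telescoping therefore gives

$$\sum_{i\ge j}u_ir_i(b)\ge u_jf_j(b,M(a))\ge u_j-2hs_j .$$

The corresponding sum for $a$ is zero. Thus

$$\frac{c(b)-c(a)}{18D}\ge u_j-30hs_j\ge\frac{u_j}2-\frac{450h^2s_j^2}{u_j}=\frac{u_j}2-9000\cdot2^jh^2.\qquad\square$$

Now let $n\ge t(a)$ and $N\ge10^6Dn$. Choose $j$ with $n\le2^j<2n$. Then $a\in S_j$ and $162000\,D\,2^j\le N/2$.

Apply C1 with $u=u_j$. Its conclusion holds with probability at least $1-\delta_{2^j}\ge1-\delta_n$. On that event the scores are bounded above, because $c\ge0$. Moreover, by Lemma 2, the score of $a$ exceeds that of every $b\in\mathbb A_*\setminus M(a)$ by at least

$$9Du_j-4(D+u_j)\ge Du_j>1 .$$

Every selected theory therefore lies in $M(a)$. This proves Theorem 1.

### 4.3 Proof of Theorem 2

The proof has four steps.

The first extracts nested finite sets of theories from the estimator. It uses the connection between estimation and local packing numbers (Le Cam, 1973; Yang and Barron, 1999).

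The second assigns masses to these theories so that, at every scale, none is outweighed by its surroundings. This is a relative of the doubling measures of Vol'berg and Konyagin (1988), although our space need not be doubling. We obtain the masses from a Markov chain.

The masses tend to zero as the scale is refined, so their logarithms cannot serve as complexities. The third step removes this drift by a local correction. The fourth bounds the risk.

Throughout, let

$$\kappa=46B,\qquad \varphi_j(a,b)=\exp\{-\kappa4^jh(a,b)^2\}.$$

The notation of sub-section 4.2 is no longer in use.

#### 4.3.1 Step 1: Nested sets of theories

**Lemma 3:** There are nonempty finite sets $S_0\subset S_1\subset\dots\subset\mathbb A$ such that, for all $j\ge0$ and $a\in\mathbb A$:

(i) distinct points of $S_j$ are at distance at least $2^{-j}$;

(ii) $h(a,S_j)^2\le16\cdot4^{-j}+32R_{4^j}(a)$;

(iii) $\sum_{b\in S_j}\varphi_j(a,b)\big(1+2^jh(a,b)\big)\le e^{12B}$.

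**Proof:** Let $\varepsilon_j(a)=\max\{2^{-j},(2R_{4^j}(a))^{1/2}\}$. By Markov's inequality,

$$P_a\big(h(T_{4^j},a)\le\varepsilon_j(a)\big)\ge1/2 .$$

Call a set *$j$-separated* if $h(a,b)>\varepsilon_j(a)+\varepsilon_j(b)$ for any two of its points. For the points of such a set, the displayed events are disjoint. By C2 and Fano's inequality, a $j$-separated set has at most

$$4\exp(8B4^j\rho^2) \tag{5}$$

points in any ball of radius $\rho$. In particular, its size is bounded in terms of $B$ and $j$.

Construct a $j$-separated set $V_j$ as follows. Among the remaining theories, pick a theory $b$ for which $\varepsilon_j(b)$ is at most twice the infimum. Delete every $a$ with $h(a,b)\le\varepsilon_j(a)+\varepsilon_j(b)$, and repeat. The process ends after finitely many steps, and $h(a,V_j)\le3\varepsilon_j(a)$ for all $a$.

Starting from $S_{-1}=\varnothing$, obtain $S_j$ from $S_{j-1}$ by going through $V_j$ and adding each point that is at distance at least $2^{-j}$ from all points already present. This gives (i). It also gives $h(a,S_j)\le4\varepsilon_j(a)$, which implies (ii).

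To prove (iii), consider a ball of radius $k2^{-j}$, where $k\ge1$ is an integer. By (i), it contains at most one point that was added at a stage $i$ with $2^{-i}>2k2^{-j}$. There are at most $2+\log_2k\le2k$ other stages $i\le j$. By (5), the ball contains at most $1+8ke^{8Bk^2}\le e^{11Bk^2}$ points of $S_j$.

Summing over shells around $a$, the left side of (iii) is at most

$$2e^{11B}+\sum_{k\ge1}(k+2)e^{11B(k+1)^2-46Bk^2}\le2e^{11B}+1\le e^{12B}.\qquad\square$$

Set $\mathbb A_*=\bigcup_jS_j$. For $b\in\mathbb A_*$, let $\beta(b)$ be the first $j$ with $b\in S_j$.

#### 4.3.2 Step 2: Masses that are balanced at all scales

Put $C_0=e^{61B}$.

**Lemma 4:** There are numbers $m_j(\theta)>0$, for $j\ge0$ and $\theta\in S_j$, such that

$$m_{j+1}(\theta)\le m_j(\theta)\le C_0\,m_{j+1}(\theta), \tag{6}$$

$$\sum_{b\in S_i}m_i(b)\,\varphi_j(\theta,b)^2\le C_0\,m_j(\theta)\qquad\text{for all }i\ge j. \tag{7}$$

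**Proof:** Fix $J$. Consider a continuous-time Markov chain on the finite set $S_J$. For each $i\le J$ and each $y\in S_i$, it jumps from its current state $x$ to $y$ at rate $2^{i/2}\varphi_i(x,y)$. Let $\pi$ be a stationary distribution.

For $j\le J$ and $\theta\in S_j$, let $O_j(\theta)$ be the open ball of radius $2^{-j-1}$ around $\theta$, and put

$$m_j(\theta)=\pi(O_j(\theta)),\qquad Z_j(\theta)=\sum_x\pi(x)\varphi_j(\theta,x).$$

We claim that

$$Z_j(\theta)\le e^{15B}m_j(\theta). \tag{8}$$

Let $\psi(x)=(1-2^{j+1}h(\theta,x))_+$. By stationarity,

$$\sum_x\pi(x)\sum_{i\le J}\sum_{y\in S_i}2^{i/2}\varphi_i(x,y)\,[\psi(y)-\psi(x)]=0 .$$

The terms with $(i,y)=(j,\theta)$ add up to at least $2^{j/2}(Z_j(\theta)-m_j(\theta))$.

Any other term can be negative only if $x\in O_j(\theta)$. In that case $\psi(x)-\psi(y)\le\min\{1,2^{j+1}h(x,y)\}$. Use the first bound for $i\le j$ and the second for $i>j$. By Lemma 3(iii), the negative terms have total absolute value at most

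$$m_j(\theta)\,e^{12B}\Big(\sum_{i\le j}2^{i/2}+\sum_{i>j}2^{i/2}2^{j+1-i}\Big)\le9e^{12B}\,2^{j/2}m_j(\theta).$$

Hence $Z_j(\theta)\le(1+9e^{12B})m_j(\theta)$, which gives (8).

Let $j<J$. The first inequality in (6) is immediate. On $O_j(\theta)$ we have $\varphi_{j+1}(\theta,\cdot)\ge e^{-\kappa}$. So $m_j(\theta)\le e^\kappa Z_{j+1}(\theta)$, and (8) gives the second.

Let $j\le i\le J$. The balls $O_i(b)$, $b\in S_i$, are disjoint by Lemma 3(i). For $x\in O_i(b)$ we have $h(\theta,x)^2\le2h(\theta,b)^2+4^{-j}/2$, so that $\varphi_j(\theta,x)\ge e^{-\kappa/2}\varphi_j(\theta,b)^2$. The left side of (7) is therefore at most $e^{\kappa/2}Z_j(\theta)$, and (8) gives (7).

Finally, (8) shows that $m_j(\theta)$ lies between $\exp(-15B-2\kappa4^j)$ and 1, for every $J\ge j$. Choose a sequence $J\to\infty$ along which all of these countably many numbers converge. Each inequality in (6) and (7) involves finitely many of them, and so it passes to the limit. $\square$

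#### 4.3.3 Step 3: The complexity function

Put

$$\Gamma=8C_0^3e^{\kappa/8},\qquad \Delta=\log(C_0\Gamma),\qquad \nu_j(\theta)=\Gamma^{-j}m_j(\theta).$$

By (6), $0\le\log(\nu_j(\theta)/\nu_{j+1}(\theta))\le\Delta$. Define

$$g_j(b)=\sum_{\theta\in S_j}\big(1-2^{j+3}h(\theta,b)\big)_+\log\frac{\nu_j(\theta)}{\nu_{j+1}(\theta)},\qquad G_j=\sum_{i<j}g_i .$$

The summands of $g_j$ have disjoint supports, so $g_j$ is their maximum. It therefore has Lipschitz constant at most $2^{j+3}\Delta$. Summing over $i<j$,

$$|G_j(a)-G_j(b)|\le2^{j+3}\Delta\,h(a,b). \tag{9}$$

For $b\in S_j$ we have $g_j(b)=\log(\nu_j(b)/\nu_{j+1}(b))$. Hence the number

$$q(b)=\nu_j(b)\,e^{G_j(b)}$$

is the same for all $j\ge\beta(b)$. Our complexity function is

$$c(b)=-2\log q(b).$$

For $l\ge0$, let $F_l$ be the set of $b\in\mathbb A_*$ such that $g_k(b)=0$ whenever $l\le k<\beta(b)$. Observe that $S_l\subset F_l$.

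**Lemma 5:** For $\theta\in S_l$ and an integer $s\ge0$,

$$\sum_{\substack{b\in F_l\\ \max(l,\beta(b))\ge l+s}}q(b)\,\varphi_l(\theta,b)^2\,e^{-2^{l+3}\Delta h(\theta,b)}\le2C_0\Gamma^{-s}q(\theta).$$

**Proof:** Let $b\in F_l$ and $i=\max(l,\beta(b))$. Then $b\in S_i$ and $q(b)=\Gamma^{-i}m_i(b)e^{G_l(b)}$. By (9) and (7), the terms with a given $i$ add up to at most

$$\Gamma^{-i}C_0\,m_l(\theta)\,e^{G_l(\theta)}=C_0\Gamma^{l-i}q(\theta).$$

Sum over $i\ge l+s$. $\square$

The weights $q$ need not be summable, so a union bound over theories is not available. Instead, for each $j$ we arrange $\mathbb A_*$ in a forest whose roots are the points of $F_j$.

If $b\notin F_j$, let its *level* $\ell(b)$ be the largest $l$ with $j\le l<\beta(b)$ and $g_l(b)>0$. Its *parent* $b^-$ is the unique point of $S_{\ell(b)}$ with

$$h(b,b^-)<2^{-\ell(b)-3}.$$

Since $\beta(b^-)\le\ell(b)<\beta(b)$, following parents leads to a root in finitely many steps. If $b^-$ is not a root, then $\ell(b^-)<\beta(b^-)\le\ell(b)$. Thus levels strictly increase away from the root.

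**Lemma 6:** In the tree with root $b_0$:

(i) every point is within distance $2^{-j-2}$ of $b_0$;

(ii) $q(b)\le q(b^-)$ for every $b\ne b_0$;

(iii) the points of level $l$ have total weight at most $(5/4)^{l-j}q(b_0)$.

**Proof:** Part (i) follows from $\sum_{l\ge j}2^{-l-3}=2^{-j-2}$.

Let $b$ be a child of $\theta$ of level $l$. By the maximality of $l$, we have $b\in F_{l+1}$. The points $b$ and $\theta$ are distinct elements of $S_{\beta(b)}$ at distance less than $2^{-l-3}$, so $\beta(b)\ge l+4$. The same distance bound gives

$$\varphi_{l+1}(\theta,b)^2\,e^{-2^{l+4}\Delta h(\theta,b)}\ge e^{-\kappa/8}(C_0\Gamma)^{-2}.$$

Apply Lemma 5 with $l+1$ in place of $l$, and with $s=3$. The children of $\theta$ of level $l$ have total weight at most

$$e^{\kappa/8}(C_0\Gamma)^2\cdot2C_0\Gamma^{-3}q(\theta)=q(\theta)/4 .$$

This proves (ii).

Let $W_l$ be the total weight of $b_0$ and of the points in its tree of level below $l$. Every point of level $l$ has its parent among these. So the points of level $l$ weigh at most $W_l/4$, and $W_{l+1}\le(5/4)W_l$. Since $W_j=q(b_0)$, (iii) follows. $\square$

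#### 4.3.4 Step 4: The risk bound

Put $K_0=32(2\kappa+1)$. Fix $a\in\mathbb A$ and $N\ge4K_0n$. Choose $j\ge0$ with

$$K_04^j\le N<4K_04^j .$$

Then $4^j\ge n$. Let $\theta$ be a point of $S_j$ nearest to $a$.

Both $K_0$ and $\Delta$ are at most absolute multiples of $B$. Below, $C$ denotes constants, possibly different at each occurrence, whose logarithms are at most absolute multiples of $B^2$.

**Lemma 7:** The random variable $Y=\sup_{b\in\mathbb A_*}q(b)U(b)\,e^{Nh(a,b)^2/32}$ satisfies

$$E_aY\le C\,q(\theta)\,e^{Nh(a,\theta)^2/16}.$$

**Proof:** Consider a tree $\mathcal T$ with root $b_0\in F_j$, and let $d=h(a,b_0)$. By Lemma 6(i), every $b\in\mathcal T$ satisfies

$$d^2/2-4^{-j-2}\le h(a,b)^2\le2d^2+2\cdot4^{-j-2}. \tag{10}$$

By (2), it follows that $E_aU(b)\le Ce^{-Nd^2/4}$.

Let $b\in\mathcal T$ have level $l$. The last bound gives $E_a|U(b)-U(b^-)|\le Ce^{-Nd^2/4}$. By (3), the same expectation is at most $\sqrt{K_0}\,2^{j-l}$. Taking the geometric mean of the two bounds,

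$$E_a|U(b)-U(b^-)|\le C\,2^{-(l-j)/2}e^{-Nd^2/8}.$$

Telescoping along the path from the root, and using Lemma 6(ii),

$$\sup_{b\in\mathcal T}q(b)U(b)\le q(b_0)U(b_0)+\sum_{b\in\mathcal T\setminus\{b_0\}}q(b)\,|U(b)-U(b^-)| .$$

Since $5/4<\sqrt2$, Lemma 6(iii) shows that the right side has expectation at most $Cq(b_0)e^{-Nd^2/8}$. By (10), we also have $e^{Nh(a,b)^2/32}\le Ce^{Nd^2/16}$ on $\mathcal T$.

Sum over the trees, and use $h(a,b_0)^2\ge h(\theta,b_0)^2/2-h(a,\theta)^2$. This yields

$$E_aY\le C\sum_{b_0\in F_j}q(b_0)e^{-Nh(a,b_0)^2/16}\le Ce^{Nh(a,\theta)^2/16}\sum_{b_0\in F_j}q(b_0)e^{-Nh(\theta,b_0)^2/32}.$$

With $z=2^jh(\theta,b_0)$, the choice of $K_0$ gives

$$e^{-Nh(\theta,b_0)^2/32}\le e^{-2\kappa z^2-z^2}\le e^{16\Delta^2}\varphi_j(\theta,b_0)^2e^{-8\Delta z}.$$

Lemma 5, with $l=j$ and $s=0$, now bounds the last sum by $Cq(\theta)$. $\square$

The score of $b$ equals $L_N(a)+2\log(q(b)U(b))$. By Lemma 7, the scores are almost surely bounded above. Any selected theory satisfies $q(\hat a_N)U(\hat a_N)\ge e^{-1/2}q(\theta)U(\theta)$. Therefore

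$$\frac N{32}h(a,\hat a_N)^2\le\frac12+\log\frac{Y}{q(\theta)}-\log U(\theta).$$

Take expectations. We have $-E_a\log U(\theta)=N\,\mathrm{KL}(a,\theta)/2$. Jensen's inequality, Lemma 7 and C2 give

$$E_a\,h(a,\hat a_N)^2\le\frac{16+32\log C}{N}+(2+16B)\,h(a,\theta)^2 .$$

By Lemma 3(ii), $h(a,\theta)^2\le64K_0/N+32R_n(a)$. This proves Theorem 2.

### 4.4 Counter-Examples: Proof of Theorem 3

The family of coins satisfies C1 because $\mathbb X$ is finite, and C2 because its likelihood ratios are at most 3.

For the method in (i), declare the coin fair if and only if the frequency of heads is within $1/\sqrt n$ of $1/2$. By Chebyshev's inequality, the error is at most $1/4$ at the fair coin. It is also at most $1/4$ at $1/2\pm\varepsilon$ once $n\ge4/\varepsilon^2$.

For the estimator in (ii), project the frequency of heads onto $[1/4,3/4]$. On this interval $(a-b)^2\le h(a,b)^2\le2(a-b)^2$, so the risk is at most $1/(2n)$.

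Both lower bounds follow from one lemma.

**Lemma 8:** Let $a_0\in[1/4,3/4]$ and $\lambda>0$, and let $\pi$ be a finite measure on $[1/4,3/4]\setminus\{a_0\}$. Put

$$\Lambda_N=\int e^{\lambda(L_N(b)-L_N(a_0))}d\pi(b),\qquad z_k=\Big(\frac{\log k}{18\lambda}\Big)^{1/2}.$$

For large $k$, let $a_k\in[1/4,3/4]$ satisfy $|a_k-a_0|=z_k2^{-k-1}$. Then $P_{a_k}(\Lambda_{4^k}<1)\to1$ along an infinite set of integers $k$.

**Proof:** Let $N=4^k$, $z=z_k\ge1$, and $y_k(b)=2^k|b-a_0|$. Let $H$ be the number of heads. By Chebyshev's inequality, the event $|H-Na_0|\le z\sqrt N$ has $P_{a_k}$-probability tending to 1.

We have $\mathrm{KL}(a_0,b)\ge2(b-a_0)^2$, and the log-odds function has derivative below 6 on $[1/4,3/4]$. So, on this event,

$$L_N(b)-L_N(a_0)=-N\,\mathrm{KL}(a_0,b)+(H-Na_0)\log\frac{b(1-a_0)}{a_0(1-b)}\le6zy_k-2y_k^2 .$$

The right side is at most 6 when $y_k\le1/z$, and it is always at most $9z^2-y_k^2$. Splitting the integral at $y_k=1/z$ gives

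$$\Lambda_N\le e^{6\lambda}\,\pi\{b:|b-a_0|\le2^{-k}\}+z\sqrt k\,\sigma_k,\qquad\text{where }\sigma_k=\int y_ke^{-\lambda y_k^2}d\pi .$$

The first term tends to zero, because $\pi$ has no mass at $a_0$.

Since $y_k(b)$ doubles at each step, $\sum_ky_ke^{-\lambda y_k^2}$ is bounded uniformly in $b$. Hence $\sum_k\sigma_k<\infty$, and $\sigma_k\le1/k$ for infinitely many $k$. Along these $k$, the second term tends to zero as well. $\square$

Consider a description length $c$, and any $a_0\in\mathbb A_*$. Let $\pi$ give mass $e^{\lambda(c(a_0)-c(b)+1)}$ to each other $b\in\mathbb A_*$. This is a finite measure. If $\Lambda_N<1$, every other score falls short of that of $a_0$ by more than 1, and so $a_0$ is selected.

Along the sequence given by Lemma 8, with $N=4^k$, the risk at $a_k$ is therefore at least

$$(1-o(1))\frac{z_k^2}{4N}=(1-o(1))\frac{\log\log N}{72\lambda N}.$$

This proves (ii).

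For (i), let $a_0=1/2$. If $t(1/2)<\infty$, a description length rule must entertain the fair coin, and we define $\pi$ as above. A Bayesian method must give the fair coin positive prior probability. In that case let $\lambda=1$, and let $\pi$ be the restriction of the prior to the biased coins, divided by the prior probability of the fair one.

In either case, "fair" is selected whenever $\Lambda_N<1$. Put $\varepsilon_k=z_k2^{-k-1}$. By Lemma 8, $t(1/2+\varepsilon_k)>4^k$ for infinitely many $k$. For these $k$,

$$\varepsilon_k^2\,t(1/2+\varepsilon_k)\ge\frac{\log k}{72\lambda}.$$

Since $\varepsilon_k\to0$, and $\log\log(1/\varepsilon_k)\le\log k$ for large $k$, this proves (i).
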